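# Recovery of Analytic Oscillators from Their Waveforms and High-Order Coupling Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order phase reduction, as in [Park and Wilson, SIAM J. Appl. Dyn. Syst. 20 (2021)], eliminates the amplitudes of coupled oscillators and leaves a sequence of coupling functions. We ask how much of the oscillator survives this elimination. We consider real-analytic oscillators with exponentially stable cycles that interact through one scalar signal, as in a chemical synapse or a gap junction. We assume that the free-running waveform of the signal contains every harmonic, and that the first-order coupling function is neither constant nor a pure sinusoid. Then two models of dimensions $n$ and $\tilde n$ with this waveform have the same coupling functions of all orders, on all networks of $2(n+\tilde n)+10$ oscillators, if and only if they respond identically to every input when started on their cycles. In particular, their networks then emit the same signals at every coupling strength. Under the same assumptions, second order and three oscillators determine the Floquet exponent of every simple real mode that is excited by the input and affects the phase response. Using the complex Ginzburg–Landau (CGL) model, we show that the waveform assumptions cannot be dropped and that the network size must grow with the dimension. For conductance-based neurons whose voltage attains its maximum once per cycle, the assumptions hold for almost all synaptic parameters.

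## 1 Introduction

Phase reduction describes a network of limit-cycle oscillators with one variable per oscillator [1, 2]. At first order in the coupling strength $\varepsilon$, it retains only a convolution of the phase response curve (PRC) with the transmitted waveform. Oscillators with unrelated amplitude dynamics can therefore share a first-order coupling function, although they behave very differently once the coupling is strong.

Higher-order reductions are now available through isostable coordinates [3, 4, 5, 6] and through expansions of the invariant torus [7, 8, 9]; see [10] for a recent account. Park and Wilson [4] convert a Floquet exponent and a hierarchy of response curves into coupling functions of arbitrary order, and use them to predict bifurcations that weak coupling theory misses. Each of these functions is an average over a period and depends only on phase differences. It is natural to ask which properties of the oscillator remain invisible at every order.

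Related inverse problems have mostly been studied with transient data. The methods of [11, 12] infer phase and isostable response curves from responses to stimuli. Those of [2, 13] infer coupling functions from time series, which is the step before ours. In control theory, the full input–output map determines a minimal analytic system [14, 15], and restricted classes of inputs can suffice if the output is recorded [16, 17]. Coupling functions contain no such record. We know of no earlier result that recovers the nonlinear amplitude dynamics of a general oscillator from them.

In this paper, we show that the waveform and the coupling functions determine the entire input–output map (Theorem 1). We assume analyticity, a single coupling channel, a waveform with all harmonics, and a first-order coupling function that is neither constant nor a pure sinusoid. Any number of isostable coordinates is allowed, and no nonresonance, controllability or observability condition is needed. The idea is that coupling functions determine the weights at which phase-locked states are born. The gradient of such a threshold is the PRC of a driven oscillator. This curve is a function of time with no averaging left in it, so geometric control theory applies.

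We also obtain two results at finite order. Second order on three oscillators gives the linear amplitude dynamics that affect the phase (Theorem 2). For nondegenerate synaptic models with a known waveform, the approximate one-isostable scheme of [4] can be inverted order by order (Theorem 3). All three theorems concern uniqueness from exact data.

Section 2 states and proves these theorems. Section 3.1 builds counterexamples from the CGL model, and Section 3.2 treats the thalamic neuron model. Section 4 discusses limitations. Three technical arguments are given in the appendices.

## 2 Derivation

We consider the networks

$$\dot X_i=F(X_i)+\varepsilon\sum_{j=1}^N a_{ij}G(X_i,X_j),\qquad G(X,X')=B(X)\,[s(X')-\delta s(X)],\tag{1}$$

with real weights $a_{ij}$. The constant $\delta$ is fixed: $\delta=0$ for a chemical synapse and $\delta=1$ for a gap junction.

A *model* consists of real-analytic vector fields $F,B$ and a real-analytic scalar *signal* $s$ on an $n$-dimensional manifold, together with a solution $Y$ of $\dot X=F(X)$ of least period $T$. The $n-1$ nontrivial Floquet multipliers of $Y$ lie in the open unit disc. We write formulas in coordinates.

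The *waveform* is $y=s\circ Y$. Let $\Theta$ be the asymptotic phase, which is analytic near the cycle, with $\Theta(Y(t))=t$. Put
$$Z=\nabla\Theta\circ Y,\qquad \mathcal Z=\nabla\Theta\cdot B,\qquad z=\mathcal Z\circ Y,$$
so that $z$ is the PRC. We write $\langle\cdot\rangle$ for the mean over a period and $\hat y_m$ for Fourier coefficients.

Following [9], a *phase reduction of size $N$* is a pair of formal series
$$e_i=Y(\theta_i)+\sum_{k\ge1}\varepsilon^ke_i^{(k)},\qquad f_i=1+\sum_{k\ge1}\varepsilon^k\mathcal H_i^{(k)}$$
such that $X=e(\theta)$ carries $\dot\theta=f(\theta)$ to (1):

$$\sum_l f_l\,\partial_{\theta_l}e_i=F(e_i)+\varepsilon\sum_ja_{ij}G(e_i,e_j).\tag{2}$$

We impose four conventions.

- Coefficients of $\varepsilon^k$ are smooth in $\theta$ and are homogeneous polynomials of degree $k$ in the weights.
- The series $f$ depends only on phase differences.
- The series $e_i,f_i$ depend only on $\theta_i$ and on the phases of oscillators with a directed path to $i$.
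- An oscillator that receives no input has $e_i=Y(\theta_i)$.

Reductions exist (Appendix A) but are not unique. Two models *have the same coupling functions* if a single $f$ occurs in some reduction of each. We assume nothing about convergence. In every reduction, $\mathcal H_i^{(1)}=\sum_ja_{ij}H(\theta_j-\theta_i)$, where
$$H(\phi)=\langle z(t)[y(t+\phi)-\delta y(t)]\rangle .$$

Our assumptions are the following.

**(A1)** $\hat y_m\neq0$ for all $m\ne0$.

**(A2)** $H$ is neither constant nor of the form $c\cos(2\pi k\phi/T+c')$.

By Fourier expansion, (A2) says that $H,H',H''$ are linearly independent.

We mark a second model with tildes. Two models are *equivalent* if, for every phase $\theta$ and every piecewise continuous input $u$, the solutions of
$$\dot X=F(X)+B(X)u(t),\qquad \dot{\tilde X}=\tilde F(\tilde X)+\tilde B(\tilde X)u(t)$$
starting at $Y(\theta)$ and $\tilde Y(\theta)$ satisfy $s(X)=\tilde s(\tilde X)$ while both exist. The input need not be small, and the solutions may leave the basins of the cycles.

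A model is *minimal* if two rank conditions hold along its cycle: $F$, $B$ and their iterated Lie brackets span the tangent space, and the differentials of $s$ and of its iterated derivatives along $F,B$ span the cotangent space.

**Theorem 1.** *Let two models of dimensions $n,\tilde n$ have the same period and waveform, and let one of them satisfy (A1) and (A2). The following are equivalent.*

*(a) They have the same coupling functions of all orders for some $N\ge2(n+\tilde n)+10$.*

*(b) They are equivalent.*

*(c) They have the same coupling functions of all orders for every $N$.*

*In that case, for all weights and all $\varepsilon$, the two networks (1), started on their cycles at the same phases, emit the same signals while both solutions exist. If both models are also minimal, an analytic diffeomorphism between neighborhoods of the cycles carries $(F,B,s)$ to $(\tilde F,\tilde B,\tilde s)$.*

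Since the coupling functions are polynomials in the weights, agreement for positive weights is enough in (a). The proof occupies Sections 2.1–2.4.

### 2.1 A Response Kernel

For a vector field $V$, let $V^\sharp=(V,-DV^{\mathsf T}\lambda)$ be its lift to states and adjoint variables $(x,\lambda)$. Put $h_V=\lambda\cdot V(x)$. With $[V,W]=DW\,V-DV\,W$, we have

$$V^\sharp h_W=h_{[V,W]}.\tag{3}$$

Let $\varphi_t$ be the flow of $F$, and let $B_t=(D\varphi_t)^{-1}B\circ\varphi_t$. The flow of $F^\sharp$ pulls $h_B$ back to $h_{B_t}$. Linearize the system $F^\sharp+uB^\sharp$ about its solution $(Y,Z)$ with $u=0$. By (3), a unit impulse at time $r$ changes $h_B$ at a later time $t$ by

$$\mathcal C(t,r)=Z(r)\cdot[B,B_{t-r}](Y(r)).\tag{4}$$

This formula defines an analytic function on all of $\mathbb R^2$.

Put $\Phi(t,r)=D\varphi_{t-r}(Y(r))$. Since $\nabla\Theta\cdot B_t=\mathcal Z\circ\varphi_t$, applying the bracket in (4) to $\Theta$ gives
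$$\mathcal C(t,r)=R_0(t,r)-R_0(r,t),\qquad R_0(t,r)=\nabla\mathcal Z(Y(t))\cdot\Phi(t,r)B(Y(r)).$$
Splitting off the component of $B$ along the cycle yields

$$\mathcal C(t,r)=[z'(t)z(r)-z'(r)z(t)]+R(t,r)-R(r,t),\tag{5}$$

where
$$R(t,r)=\nabla\mathcal Z(Y(t))\cdot\Phi(t,r)\,[B(Y(r))-z(r)Y'(r)].$$

**Lemma 1.** *If $z$ is nonconstant, then $\mathcal C\not\equiv0$, and $\mathcal C$ and $z'$ determine $z$ and $R$.*

*Proof.* Replace $t$ by $t+jT$ in (5). As a function of $j\in\mathbb Z$, the first term is constant. The second is an exponential polynomial whose bases are nontrivial multipliers, and the bases of the third are their reciprocals. Hence $\mathcal C$ determines the three terms separately.

The first term is not identically zero, because $z'$ is not a constant multiple of $z$. Adding a constant $c$ to $z$ changes this term by $c[z'(t)-z'(r)]$, which vanishes identically only for $c=0$. ∎

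### 2.2 Locking Thresholds

We next extract quantities that do not depend on the choice of reduction.

A *driver* is an oscillator with no input. A *drive* $\mu$ is a finite collection of driver phases $\vartheta_j$ with weights $\mu_j$. Drives form a vector space. Put
$$\operatorname{tot}\mu=\sum_j\mu_j,\qquad y_\mu(t)=\sum_j\mu_jy(t+\vartheta_j),\qquad H_\mu(\theta)=\sum_j\mu_jH(\vartheta_j-\theta).$$
By (A1) and the Vandermonde determinant, distinct translates of $y$ are linearly independent.

Call $\mu$ *critical* if $H_\mu(0)=H_\mu'(0)=0\ne H_\mu''(0)$. Call it *balanced* if $\operatorname{tot}\mu=H_\mu(0)=H'_\mu(0)=0$.

By (A1), the inputs $y_\mu$ with $\operatorname{tot}\mu=0$ are dense among the mean-zero functions in $L^2$. For these inputs, $H_\mu(0)=\langle zy_\mu\rangle$ and $H_\mu'(0)=\langle z'y_\mu\rangle$. A dense subspace meets a closed subspace of finite codimension densely, so

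$$\{y_\mu:\mu\text{ balanced}\}\ \text{ is dense in }\ \{1,z,z'\}^\perp .\tag{6}$$

By (A2), we can fix three phases carrying drives $\nu_0,\nu_1,\nu_2$ for which $(H_{\nu_l},H'_{\nu_l},H''_{\nu_l})(0)$, $l=0,1,2$, is the standard basis of $\mathbb R^3$. In particular, $\nu_2$ is critical.

A *test network* has a *receiver* with drive $\mu+\tau\nu_0$, where $\mu$ is near a critical drive. A *probe* also feeds the receiver, with a small weight $c$. The probe is either another driver or a *relay*. A relay is an oscillator with its own drive $\eta$, near some $\eta_0$ with $H_{\eta_0}(0)=0\neq H'_{\eta_0}(0)$. We may shift the probe by any phase $\vartheta$; for a relay, we shift all of its drivers.

Let $P$ be the time-$T$ map of the one or two driven oscillators. Use local coordinates $(\theta,\psi)$, where $\theta$ lists their asymptotic phases. At $\varepsilon=0$, the map $P$ preserves $\theta$, and its linearization in $\psi$ has no eigenvalue $1$. We can therefore solve the $\psi$-part of the fixed-point equation analytically for $\psi$. The remaining part reads $\varepsilon T\,b=0$, where $b$ is analytic and equals $\mathcal H^{(1)}$ at $\varepsilon=0$. Saddle-node bifurcations of locked states are given by

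$$b=0,\qquad\det\partial_\theta b=0.\tag{7}$$

Take $\varepsilon=c=0$, $\mu$ critical and $\eta=\eta_0$. Then (7) is solved by $\tau=0$, receiver phase $0$ and relay phase $\vartheta$. The Jacobian in $(\theta,\tau)$ is invertible there, since $H_{\nu_0}(0)$, $H''_\mu(0)$ and $H_{\eta_0}'(0)$ are nonzero. Thus (7) defines the *threshold* $\tau$ as an analytic function of the other parameters. By compactness, their neighborhood can be chosen independently of $\vartheta$.

**Lemma 2.** *Two models with the same coupling functions of all orders at size $N$ have the same threshold on every test network with at most $N$ oscillators.*

The proof is in Appendix B. We now differentiate the threshold with respect to $c$.

At $c=0$, let $x(t)$ be the periodic orbit of the receiver at threshold. Its monodromy matrix has a simple eigenvalue near $1$, which equals $1$ by (7). Hence the adjoint equation has a periodic solution $\lambda(t)$ that is analytic in $(\mu,\varepsilon)$. Put $\zeta=\lambda\cdot B(x)$, and normalize by
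$$\langle\zeta\,[y_{\nu_0}-\delta(\operatorname{tot}\nu_0)s(x)]\rangle=1.$$
For critical $\mu$ and $\varepsilon=0$, this gives $(x,\lambda)=(Y,Z)$.

Differentiate the receiver's fixed-point equation in $c$ and multiply by $\lambda(0)$. The derivative of the fixed point drops out, as in the usual formula for the normal to a saddle-node surface [18]. If the probe emits $y_p(t+\vartheta)$, we obtain
$$-\partial_c\tau|_{c=0}=\langle\zeta(t)\,[y_p(t+\vartheta)-\delta s(x(t))]\rangle .$$
Now assume (a), and take Fourier coefficients in $\vartheta$. Lemma 2 gives

$$\hat\zeta_{-m}\,\hat y_{p,m}=\hat{\tilde\zeta}_{-m}\,\hat{\tilde y}_{p,m}\qquad(m\ne0).\tag{8}$$

When the probe is a driver, $y_p=\tilde y_p=y$. By (A1),

$$\zeta(t)-\tilde\zeta(t)\ \text{ is independent of }t.\tag{9}$$

### 2.3 Recovery of the Phase Response

Identity (9) holds only along a finite-dimensional family of periodic orbits. The next lemma allows us to differentiate it in new directions. It is a dimension count in the spirit of the universal inputs of Sussmann [16] and Sontag [19].

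**Lemma 3.** *Let $V,W$ be analytic vector fields on a manifold of dimension $D$. Let $\xi(t,\alpha)$ and $u(t,\alpha)$ be analytic for $t\in\mathbb R$ and $\alpha$ in a ball, with $\partial_t\xi=V(\xi)+uW(\xi)$. Suppose that, for some $\alpha$, the functions $\partial_{\alpha_j}u(\cdot,\alpha)$ span more than $D$ dimensions. If an analytic function $h$ vanishes along the family $\xi$, then so do all its iterated derivatives along $V$ and $W$.*

*Proof.* Along the family, $Vh+u\,Wh=0$. Suppose that $Wh$ does not vanish identically there. By analyticity, we can choose $(t_0,\alpha_0)$ at which $Wh\neq0$ and the rank condition holds.

Near this point, $u=-(Vh/Wh)(\xi)$, so $\xi$ solves an autonomous equation. Thus $u(t,\alpha)$ depends on $\alpha$ only through $\xi(t_0,\alpha)$. The functions $\partial_{\alpha_j}u(\cdot,\alpha_0)$ then span at most $D$ dimensions near $t_0$, and hence on $\mathbb R$. This is a contradiction. So $Wh$ and $Vh$ both vanish along the family, and we iterate. ∎

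As in [14], we run the two models side by side. Put
$$\mathbf F=(F,\tilde F),\qquad\mathbf B=(B,\tilde B),\qquad\Gamma(t)=(Y(t),\tilde Y(t)).$$
Nagano's theorem [20] partitions the product space into connected immersed analytic submanifolds, called leaves. Their tangent spaces are spanned by $\mathbf F$, $\mathbf B$ and their iterated brackets. Let $\mathcal O$ be the leaf containing $\Gamma$. Solutions of $\mathbf F+u(t)\mathbf B$ that start in $\mathcal O$ remain in it. We also use the following fact.

**(L)** An analytic function on a leaf is zero if it vanishes at one point together with all its iterated derivatives along $\mathbf F,\mathbf B$. Indeed, its Taylor series at that point is zero.

**Lemma 4.** *Under (a), $z=\tilde z$, and the covector $\Lambda_0=(Z,-\tilde Z)$ annihilates $T\mathcal O$ along $\Gamma$.*

*Proof.* Fix $d=2(n+\tilde n)+3$ distinct phases, including the three chosen above. Let $\mu$ range over drives on these phases, and let $\alpha=(\mu,\varepsilon)$ range over a ball about $(\nu_2,0)$. With a driver as probe, the test network has $d+2\le N$ oscillators.

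By Lemma 2, the two receivers have the same threshold $\tau$. The pair $(x,\tilde x)$ therefore follows $\mathbf F_\rho+u\mathbf B$, where
$$u=\varepsilon y_{\mu+\tau\nu_0},\qquad\rho=\varepsilon\operatorname{tot}(\mu+\tau\nu_0),\qquad\mathbf F_\rho=\mathbf F-\delta\rho\,(sB,\tilde s\tilde B).$$
Adjoin the adjoint solution $(\lambda,-\tilde\lambda)$, and treat $\rho$ as a constant state variable. The resulting state space has dimension $2(n+\tilde n)+1=d-2$.

The derivative of $\mu\mapsto\mu+\tau\nu_0$ is the identity plus a map of rank at most one. So, for $\varepsilon\neq0$, the functions $\partial_{\mu_j}u$ span at least $d-1$ dimensions, and Lemma 3 applies.

By (9), $h_{\mathbf B}=\zeta-\tilde\zeta$ is constant in time. By (3), $h_{[\mathbf F_\rho,\mathbf B]}$ vanishes along the family. Lemma 3 and (3) give the same conclusion for every longer bracket of $\mathbf F_\rho$ and $\mathbf B$. Setting $\alpha=(\nu_2,0)$, we find that $\Lambda_0$ annihilates all brackets of $\mathbf F,\mathbf B$ of length at least two along $\Gamma$.

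The derivatives of (4) in $t$ at $t=r$ are $Z\cdot[B,\operatorname{ad}_F^jB]$. Hence $\mathcal C=\tilde{\mathcal C}$. Also $z'=\tilde z'$ by (9), so Lemma 1 gives $z=\tilde z$. Finally, $\Lambda_0\cdot\mathbf B=z-\tilde z=0$ and $\Lambda_0\cdot\mathbf F=1-1=0$. ∎

The monodromy of $\Gamma$ in the product space has the eigenvalue $1$ twice. On the invariant hyperplane $\ker\Lambda_0$, this eigenvalue occurs once, and all others lie inside the unit disc. Thus the inclusion $T\mathcal O\subset\ker\Lambda_0$ along $\Gamma$ implies

$$\Gamma\text{ is exponentially stable in }\mathcal O,\qquad\dim\mathcal O\le n+\tilde n-1.\tag{10}$$

The leaf is therefore an oscillator in its own right. Its asymptotic phase equals both $\Theta$ and $\tilde\Theta$, and its PRC is $z$.

### 2.4 Recovery of the Signal

To compare $s$ and $\tilde s$ away from the cycles, we use a relay as the probe. A receiver may be insensitive to some harmonics of the probe, so we first bound their number.

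Let $\mathcal E$ be the set of $m\neq0$ such that $\hat\zeta_m(\mu,\varepsilon)=0$ for all small $\varepsilon$ and all critical drives $\mu$ supported on the three fixed phases and at most one more.

**Lemma 5.** *The set $\mathcal E$ has at most $2n+2$ elements.*

The proof is in Appendix C.

*Proof of Theorem 1.* **(a) implies (b).** The two models share $y$ and $H$, so we may assume $n\le\tilde n$. Put $h=s-\tilde s$ on $\mathcal O$.

The functions $1,H,H'$ are linearly independent. So there is a drive $\eta_0$ on three phases with $\operatorname{tot}\eta_0=H_{\eta_0}(0)=0\ne H'_{\eta_0}(0)$. Enlarge this set to $d'=3n+\tilde n+4$ distinct phases, and let $\eta$ range over nearby drives of total weight zero. The $\delta$-term in the relay's input then cancels.

By (10), the fixed-point construction of Section 2.2 applies inside $\mathcal O$. It gives an analytic family of $T$-periodic solutions $\xi(t;\eta,\varepsilon)\in\mathcal O$ of $\mathbf F+\varepsilon y_\eta\mathbf B$, equal to $\Gamma$ at $(\eta_0,0)$. By local uniqueness, the two components of $\xi$ are the locked states of the relay in the two models. Thus $y_p-\tilde y_p=h\circ\xi$.

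Fix $m\notin\mathcal E\cup\{0\}$. Since $\zeta$ is real, $\mathcal E=-\mathcal E$. So we can choose a critical drive as in the definition of $\mathcal E$ with $\hat\zeta_{-m}\not\equiv0$ in $\varepsilon$. The test network has at most $d'+6\le N$ oscillators. By (8), (9) and analyticity, the $m$th Fourier coefficient of $h\circ\xi$ vanishes for all $(\eta,\varepsilon)$.

Hence $h\circ\xi$ lies in the space $\mathcal T$ of real trigonometric polynomials with harmonics in $\mathcal E\cup\{0\}$. By Lemma 5, $\dim\mathcal T\le2n+3$.

Adjoin to $\xi(t)$ the state $v_t=h(\xi(t+\cdot))\in\mathcal T$, which follows the linear equation $\dot v=v'$. The space $\mathcal O\times\mathcal T$ has dimension at most $3n+\tilde n+2=d'-2$, while the inputs $y_\eta$ span $d'-1$ dimensions. Lemma 3 therefore applies to the function $h(\xi)-v(0)$.

Each iterated derivative of this function is the corresponding derivative of $h$ minus a linear function of $v$. At $(\eta_0,0)$ we have $\xi=\Gamma$, and $v=0$ because the waveforms agree. So all iterated derivatives of $h$ vanish on $\Gamma$. By (L), $h=0$ on $\mathcal O$, which gives (b).

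**(b) implies (c).** Apply piecewise constant inputs, and differentiate with respect to the durations of the pieces. This gives
$$(\mathbf F+u_1\mathbf B)\cdots(\mathbf F+u_k\mathbf B)h=0\quad\text{on }\Gamma$$
for all $u_1,\dots,u_k$. By (L), $h=0$ on $\mathcal O$.

Start at a point of $\mathcal O$ near $\Gamma$ with zero input. The two signals are equal, and they approach $y(t+\Theta)$ and $y(t+\tilde\Theta)$. Since $y$ has least period $T$, we get $\Theta=\tilde\Theta$ at that point. Hence $T\mathcal O\subset\ker\Lambda_0$ along $\Gamma$, so $z=\tilde z$ and (10) holds.

Thus $(\mathbf F,\mathbf B,s)$ is a model on $\mathcal O$. Any reduction of it projects to reductions of both models with the same $f$. This proves (c), and (c) plainly implies (a).

**Networks.** Feed the inputs that occur in the first network to copies of the second model. By (b), the copies emit the same signals. They therefore solve the second network, and the claim follows from uniqueness of solutions.

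**Minimal models.** By the bracket condition, the projection of $\mathcal O$ to the first factor is a submersion along $\Gamma$. Corresponding iterated derivatives of $s$ and $\tilde s$ agree on $\mathcal O$. So if $(0,\tilde v)$ is tangent to $\mathcal O$ at a point of $\Gamma$, the second rank condition forces $\tilde v=0$.

The projection is therefore a local diffeomorphism along $\Gamma$. It is injective on the compact set $\Gamma$, hence on a neighborhood of it. The same holds for the second projection. Composing the second with the inverse of the first gives the required diffeomorphism. ∎

### 2.5 Recovery of Floquet Exponents for $N=3$ Oscillators

The linear amplitude dynamics require much less data.

**Theorem 2.** *Assume (A1) and that $H$ is nonconstant. Then $y$ and the functions $\mathcal H^{(1)},\mathcal H^{(2)}$ of any reduction of size $3$ determine $z$ and $R$.*

To interpret $R$, suppose that the multipliers $e^{\kappa_lT}$ are simple and positive, with Floquet eigenfunctions $g_l$ and dual isostable response curves $I_l$. Then
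$$R(t,r)=\sum_l(\nabla\mathcal Z\cdot g_l)(t)\;e^{\kappa_l(t-r)}\,(I_l\cdot B)(r).$$
Shifting $t$ by multiples of $T$ separates these terms. So the data give the number and the exponents of the isostable coordinates that are excited by the input and affect the PRC to linear order. For a general spectrum, the same argument isolates the contribution of each multiplier.

*Proof.* The functions $H$ and $y$ determine $z'$, and hence the space $\operatorname{span}(1,z,z')$. By Lemma 1, it remains to find $\mathcal C$.

Let $a_{12},a_{13}$ be the only nonzero weights. By our conventions,
$$e_1^{(1)}=a_{12}q_2(\theta_1,\theta_2)+a_{13}q_3(\theta_1,\theta_3).$$
For $\chi=\Theta(e_1)$, Equation (2) gives
$$\sum_l\partial_{\theta_l}\chi+(f_1-1)\partial_{\theta_1}\chi=1+\varepsilon\mathcal Z(e_1)\sum_{j=2,3}a_{1j}[y(\theta_j)-\delta s(e_1)].$$
Take the coefficient of $\varepsilon^2a_{12}a_{13}$ and average along $\theta=(t,t+\vartheta,t+\vartheta')$. The coefficient $\mathcal K$ of $a_{12}a_{13}$ in $\mathcal H^{(2)}_1$ then satisfies
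$$\begin{aligned}\mathcal K(\vartheta,\vartheta')={}&\langle y(t+\vartheta)\nabla\mathcal Z\cdot q_3+y(t+\vartheta')\nabla\mathcal Z\cdot q_2\rangle-\delta\langle\nabla(\mathcal Zs)\cdot(q_2+q_3)\rangle\\&-H(\vartheta)\gamma_3(\vartheta')-H(\vartheta')\gamma_2(\vartheta),\end{aligned}$$
where the functions $\gamma_2,\gamma_3$ depend on the reduction.

Sum this identity against balanced drives $\mu$ in $\vartheta$ and $\mu'$ in $\vartheta'$. Only the first average survives. By (2) at first order, the $\mu$-sum of $q_2$ is a periodic solution of
$$\dot q=DF(Y)q+B(Y)y_\mu,$$
and likewise for $q_3$ and $\mu'$.

Such a solution is unique up to multiples of $Y'$. These contribute nothing, because $\langle z'y_\mu\rangle=\langle z'y_{\mu'}\rangle=0$. With $S$ a fixed generalized inverse of $I-\Phi(T,0)$, we may therefore take
$$q(t)=\int_0^t\Phi(t,r)B(Y(r))y_\mu(r)\,dr+\Phi(t,0)S\int_0^T\Phi(T,r)B(Y(r))y_\mu(r)\,dr .$$
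It follows that the double sum of $\mathcal K$ equals
$$\frac1T\iint_{[0,T]^2}K(t,r)\,y_\mu(t)\,y_{\mu'}(r)\,dt\,dr.$$
Modulo functions analytic on the closed square,
$$K\equiv\mathbf 1_{r<t}R_0(t,r)+\mathbf 1_{t<r}R_0(r,t)\equiv\mathbf 1_{r<t}\,\mathcal C(t,r).$$

Let $\Pi$ be the orthogonal projection onto $\{1,z,z'\}^\perp$. By (6), the data determine $(\Pi\otimes\Pi)K$. Integrating $K$ in one variable against an analytic function gives an analytic function on $[0,T]$. So $(\Pi\otimes\Pi)K$ differs from $K$ by an analytic function.

The known kernel $(\Pi\otimes\Pi)K$ is thus analytic on each side of the diagonal, and the difference of its two analytic continuations is $\mathcal C$. ∎

**Remark.** A pair without self-coupling does not suffice. Take $\delta=0$, $s=y(\theta)$, and
$$\dot\theta=1+[z(\theta)+c_1\psi_1+c_2\psi_2]u,\qquad\dot\psi_l=\kappa_l\psi_l+u,$$
with distinct $\kappa_1,\kappa_2<0$. Let $p_l$ be the periodic solution of $\dot p_l=\kappa_lp_l+y$. In the reduction of Appendix A, the amplitudes contribute $a_{12}^2\sum_lc_l\langle yp_l\rangle$ to $\mathcal H_1^{(2)}$, and symmetrically to $\mathcal H_2^{(2)}$. We can make this zero with $(c_1,c_2)\neq0$, although $R=\sum_lc_le^{\kappa_l(t-r)}$ is then nonzero.

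### 2.6 Inversion of the One-Isostable Scheme

The scheme of [4] approximates (2) by keeping one isostable coordinate, freezing the phase differences, and averaging once. For $\delta=0$, it starts from
$$\dot\theta_i=1+\mathcal Z(\theta_i,\psi_i)u_i,\qquad\dot\psi_i=\kappa\psi_i+\mathcal I(\theta_i,\psi_i)u_i,\qquad u_i=\varepsilon\sum_ja_{ij}s(\theta_j,\psi_j),$$
where $\kappa<0$ and
$$\mathcal Z=\sum_jz_j(\theta)\psi^j,\qquad\mathcal I=\sum_j\iota_j(\theta)\psi^j,\qquad s=\sum_js_j(\theta)\psi^j,\qquad s_0=y.$$
One replaces each phase by $\theta_i+t$, solves for periodic $\psi_i$ in powers of $\varepsilon$, and averages $\mathcal Zu_i$ over $t$. Denote the coefficient of $\varepsilon^k$ by $\bar{\mathcal H}^{(k)}$, keeping all many-body terms as in [5]. Orders up to $k$ use the data

$$\kappa;\qquad z_0,\dots,z_{k-1};\qquad\iota_0,\dots,\iota_{k-2};\qquad s_0,\dots,s_{k-1}.\tag{11}$$

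**Theorem 3.** *Let $k\geq2$. Suppose that the coefficient functions are analytic, that $\hat y_m\ne0$ for all $m\in\mathbb Z$, and that none of $z_0,z_1,\iota_0$ is identically zero. Then $y$ and $\bar{\mathcal H}^{(1)},\dots,\bar{\mathcal H}^{(k)}$ for $N=k+1$ determine all of (11), up to a rescaling of $\psi$.*

*Proof.* Let $j\le k$ drivers feed one receiver. The coefficient of the product of their weights in $\bar{\mathcal H}^{(j)}$ has the form
$$\int_{[0,T]^j}K_j(t_1,\dots,t_j)\prod_l y(t_l+\vartheta_l)\,dt_1\cdots dt_j.$$
Since no $\hat y_m$ vanishes, the bounded kernel $K_j$ is determined almost everywhere.

The periodic Green's function of $\partial_t-\kappa$ on $[0,T]^2$ is
$$\mathcal G(t,r)=\frac{e^{\kappa(t-r)}}{1-e^{\kappa T}}\left(\mathbf 1_{r<t}+e^{\kappa T}\mathbf 1_{t<r}\right).$$
On the simplex $t_1<\dots<t_j$, the kernel $K_j$ is therefore a finite sum of periodic analytic functions times real exponentials. Terms with different exponents are linearly independent: continue them to $\mathbb R^j$ and translate by $T\mathbb Z^j$.

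The kernel $K_1$ gives $z_0$. The kernel $K_2$ is proportional to the symmetrization of $z_1(t_1)\mathcal G(t_1,t_2)\iota_0(t_2)$. It gives $\kappa$ and the product $z_1(t_1)\iota_0(t_2)$. After rescaling $\psi$, two candidate data sets thus share $\kappa,z_0,z_1,\iota_0$.

Let $j\ge3$, and suppose that they agree through $z_{j-2}$ and $\iota_{j-3}$. Write $\Delta$ for their difference. Then the symmetrization of
$$\Delta z_{j-1}(t_1)\prod_{l\ge2}\mathcal G(t_1,t_l)\iota_0(t_l)+z_1(t_1)\mathcal G(t_1,t_2)\,\Delta\iota_{j-2}(t_2)\prod_{l\ge3}\mathcal G(t_2,t_l)\iota_0(t_l)$$
vanishes. In units of $\kappa$, the exponent vectors of the two terms are the permutations of
$$(j-1,-1,\dots,-1)\qquad\text{and}\qquad(1,j-3,-1,\dots,-1).$$
The first type has one nonnegative entry and the second has two. So the types separate, and $\Delta z_{j-1}=0$.

For $j\ne4$, a vector of the second type identifies both distinguished positions, so $\Delta\iota_{j-2}=0$. For $j=4$, two terms share each exponent, and we obtain
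$$c\,z_1(t)\Delta\iota_2(r)+c'z_1(r)\Delta\iota_2(t)=0$$
with $c,c'>0$. This holds for all $t,r$ by analyticity. Setting $r=t$ gives $\Delta\iota_2=0$.

It remains to find the signal. Let $2\le j\le k$, and suppose that the data agree through $s_{j-2}$. Let $j-1$ drivers feed a relay, which feeds a receiver. The coefficient of the product of all $j$ weights gives
$$\Big\langle z_0(t+\theta)\,\Delta s_{j-1}(t)\prod_{l=1}^{j-1}p_l(t)\Big\rangle=0,\qquad p_l=\mathcal G[\iota_0\,y(\cdot+\vartheta_l)].$$
The functions $\iota_0\,y(\cdot+\vartheta)$ span a dense subspace of $L^2$, and $\mathcal G$ maps $L^2$ continuously onto the periodic Sobolev space $H^1$. By linearity and density, each $p_l$ may be replaced by any continuous periodic function. Hence $z_0\,\Delta s_{j-1}=0$, and so $\Delta s_{j-1}=0$. ∎

## 3 Results

### 3.1 CGL Model

We use the CGL oscillator to test the hypotheses of Theorem 1. With $X=(x_1,x_2)$ and $X^\perp=(-x_2,x_1)$, take $\delta=0$ and
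$$F=(1-|X|^2)X+|X|^2X^\perp,\qquad B=(1+x_1+x_1^2)X^\perp .$$
Then $Y=(\cos t,\sin t)$ and $z=1+\cos t+\cos^2t$. Let the signal be a rational function $\sigma(X)$ without real poles. We call this the *base model*.

Let $Q$ be a real monic polynomial of degree $m\ge1$ with all roots in the open left half-plane. Define the *filtered model* by
$$\dot X=F(X)+B(X)p,\qquad Q(\partial_t)p=u,\qquad s=Q(\partial_t)\sigma(X).$$
Its state is $(X,\mathbf p)$, where $\mathbf p=(p,\dot p,\dots,p^{(m-1)})$. The derivative $\partial_t^l\sigma(X)$ involves only $X,p,\dots,p^{(l-1)}$, so $s$ is a function of the state. The filtered model has the stable cycle $(Y,0)$ and the waveform $Q(\partial_t)(\sigma\circ Y)$. Its PRC satisfies $Q(-\partial_t)\tilde z=z$.

In a network of filtered models, $Q(\partial_t)$ annihilates $p_i-\varepsilon\sum_ja_{ij}\sigma(X_j)$. Therefore the equations

$$p_i^{(l)}=\varepsilon\sum_ja_{ij}\,\partial_t^l\sigma(X_j),\qquad0\le l<m,\tag{12}$$

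define an invariant manifold. Solving them recursively in $l$ expresses each $\mathbf p_i$ as a polynomial in the scaled weights $\varepsilon a_{jl}$, with coefficients rational in $X_1,\dots,X_N$.

On this manifold the $X_i$ solve the base network. Composing a reduction of the base model with this graph gives a reduction of the filtered model that obeys our conventions and has the same $f$. So the two models have the same coupling functions of all orders for every $N$.

**Proposition 4.**

*(i) Two models satisfying (A1) and (A2) can have the same coupling functions for every $N$, but different waveforms and PRCs.*

*(ii) Theorem 1 is false if (A1) is omitted.*

*(iii) For every $N$, there are inequivalent models of dimension $(N+1)^2+2$ that satisfy (A1) and (A2), have the same waveform, and have the same coupling functions of all orders at size $N$.*

*Proof.* (i) Take $\sigma=1/(1+(x_1-1)^2+x_2^2)$. The base waveform is $1/(3-2\cos t)$, whose Fourier coefficients are all positive. The function $H$ contains the harmonics $0,\pm1,\pm2$. So (A1) and (A2) hold, both for the base model and for every filtered model. Now take $Q(\lambda)=\lambda+1$.

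(ii) Take $\sigma=1+x_1$ and $Q(\lambda)=(\lambda^2+\lambda+1)^4$. Since $Q(0)=Q(\pm i)=1$, both waveforms equal $1+\cos t$. Also $H=\frac32+\frac12\cos\phi$, so (A2) holds. Since $Q(\pm2i)\neq1$, the PRCs differ. But the proof that (b) implies (c) shows that equivalent models have equal PRCs whenever the waveform has least period $T$.

(iii) Take $\sigma$ as in (i), and $Q=(\lambda+1)^m$ with $m=(N+1)^2$. On (12), the $m$ entries of $\mathbf p_1$ are rational functions of $2N+N^2=m-1$ variables. They therefore satisfy a nontrivial polynomial identity $W(\mathbf p_1)=0$. Relabeling the oscillators gives $W(\mathbf p_i)=0$ for all $i$. Setting the weights to zero gives $W(0)=0$.

Compare the filtered model with the model whose signal is $s+W(\mathbf p)$. Their waveforms agree. Their network vector fields agree on (12), so they share a reduction of size $N$.

However, the input can steer $\mathbf p$ to any value, including one with $W(\mathbf p)\neq0$. The solution exists throughout, because $X$ stays on the unit circle. Hence the models are inequivalent. ∎

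### 3.2 Thalamic Neuron Model

The thalamic model [21] used in [4] belongs to the class
$$\begin{aligned}C\dot V&=-I(V,g)-u\,(V-E_{\rm syn}),\\\dot g_l&=(g_{l,\infty}(V)-g_l)/\tau_l(V),\\\dot w&=\alpha(1-w)S(V)-\beta w,\end{aligned}\tag{13}$$
where $S(V)=1/(1+\exp((V-V_T)/\sigma_T))$, $s=w$ and $\delta=0$. The total current $I$ and the gating functions are analytic, and $C,\tau_l,\alpha,\beta,\sigma_T>0$.

**Proposition 5.** *Suppose that the uncoupled $(V,g)$-system has an exponentially stable cycle on which $V$ attains its maximum once per period. Then (A1) and (A2) hold for almost every $(\alpha,\beta,V_T,\sigma_T,E_{\rm syn})$.*

*For such parameters, consider a second model (13) with the same synaptic parameters and any number of gates. Suppose that it has the same period and waveform, and that (a) of Theorem 1 holds. Then the two neurons, started on their cycles at the same phase, have the same voltage response to every piecewise continuous injected current, while both solutions exist.*

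*Proof.* Fix $m\ne0$. The coefficient $\hat w_m$ is analytic in $(\alpha,\beta,V_T,\sigma_T)$, and
$$\hat w_m=\frac{\alpha\,\widehat{S(V)}_m}{\beta+2\pi im/T}+O(\alpha^2).$$
As $\sigma_T\to0$, the function $1-S(V(t))$ tends almost everywhere to the indicator of $\{V>V_T\}$. For $V_T$ just below the maximum, this set lies in a short interval, so its indicator has a nonzero $m$th coefficient. Thus $\hat w_m$ is not identically zero, and it vanishes only on a null set of parameters. Taking the union over $m$ gives (A1) almost everywhere. Also $\hat w_0>0$.

The PRC is $z=Z_V(E_{\rm syn}-V)/C$, and $Z_V$ does not depend on the synaptic parameters. The component $Z_w$ is zero, since $w$ does not act on $(V,g)$. If $Z_V\equiv0$, the adjoint equations for the gates become $\dot Z_l=Z_l/\tau_l(V)$. Periodicity then forces $Z=0$, which is impossible.

As all $\hat w_m$ are nonzero, (A2) can fail only if $z$ lies in the span of $\cos(2\pi kt/T)$ and $\sin(2\pi kt/T)$ for some $k\geq0$. Suppose that this happens for two values of $E_{\rm syn}$ with the same $k$. Then $Z_V$ and $VZ_V$ both lie in this span. The second vanishes wherever the first does, so they are proportional, and $V$ is constant. This is a contradiction. Hence only countably many values of $E_{\rm syn}$ are excluded.

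For the second claim, the proof of Theorem 1 gives $w=\tilde w$ on $\mathcal O$. Differentiating along $\mathbf F$ gives $V=\tilde V$ on $\mathcal O$ near $\Gamma$, where $w<1$. Differentiating this identity along $\mathbf B$ gives $C=\tilde C$.

Let $\mathbf J=(\partial_V+\partial_{\tilde V})/C$ be the vector field of current injection. Near a point of $\Gamma$ with $V\neq E_{\rm syn}$, we have $\mathbf J=\mathbf B/(E_{\rm syn}-V)$ on $\mathcal O$. So $\mathbf J$ is tangent to $\mathcal O$ there, and all iterated derivatives of $V-\tilde V$ along $\mathbf F,\mathbf J$ vanish at that point. Apply (L) to the leaf of $\mathbf F,\mathbf J$ through $\Gamma$. ∎

## 4 Discussion

For analytic single-channel models satisfying (A1) and (A2), the waveform and the coupling functions together form a complete invariant of the input–output behavior. Although they are defined by an expansion at $\varepsilon=0$, they fix the signals of networks started on their cycles at every coupling strength, including strengths at which no invariant torus survives. Theorem 2 also gives a test of the one-isostable assumption of [3, 4] that uses only the waveform and phase data from three oscillators.

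These results do not provide a stable algorithm. The reconstruction in Theorem 2 divides by exponentially small Fourier coefficients and then continues a kernel analytically. With noisy data, it would need regularization or a parametric model. Proposition 5 concerns almost all synaptic parameters and does not certify the particular values tabulated in [4].

Several questions remain open. For models of dimension $n$, the necessary network size lies between a constant times $\sqrt n$ and $4n+10$, and we do not know its true growth. We do not know whether (A2) can be removed. Coupling through several channels, such as the two-component diffusion in the CGL example of [4], is not covered. Finally, Section 3.1 shows that a linear filter can be moved across every synapse without changing any coupling function. It would be interesting to know whether this is the only ambiguity when the waveform is unknown.

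## Appendix A. Existence of Phase Reductions

This is the construction of [9] for equal frequencies. On a line $\theta+t\mathbf 1$, order $k$ of (2) reads
$$\frac{d}{dt}e_i^{(k)}-DF(Y(\theta_i+t))\,e_i^{(k)}+Y'(\theta_i+t)\,\mathcal H_i^{(k)}=r_i^{(k)},$$
where $r_i^{(k)}$ is known from lower orders. By the Fredholm alternative, a periodic solution exists exactly when $\mathcal H_i^{(k)}=\langle Z\cdot r_i^{(k)}\rangle$. The condition $\langle Z\cdot e_i^{(k)}\rangle=0$ makes it unique.

The solution is linear in $r_i^{(k)}$, is smooth in $\theta$, and involves no phases other than $\theta_i$ and those in $r_i^{(k)}$. For an oscillator without input, $r_i^{(k)}=0$ at every order. The four conventions follow by induction. On a manifold, the same argument applies with $e_i=\exp_{Y(\theta_i)}\sum_k\varepsilon^ke_i^{(k)}$ for any Riemannian metric.

## Appendix B. Proof of Lemma 2

Pad the test network to size $N$ with isolated oscillators. Fix the driver phases and all parameters except $\tau$ and $\varepsilon$. Let $g$ be the vector of driven components of $(f-\mathbf 1)/\varepsilon$.

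At $\varepsilon=0$ we have $g=\mathcal H^{(1)}=b$. Hence the equations
$$g=0,\qquad\det\partial_\theta g=0,$$
with derivatives taken in the driven phases, have a unique formal solution $(\theta_*(\varepsilon),\tau_*(\varepsilon))$ whose constant term is that of the solution of (7). It depends only on $f$. We show that $\tau_*$ is the Taylor series of the threshold.

Append the driver phases to $\theta_*$. Drivers have $f_j=1$, so $f=\mathbf 1$ along the line $\theta_*+t\mathbf 1$. By (2), $e(\theta_*+t\mathbf 1)$ is a formal $T$-periodic solution of the network. Its driver components are exactly $Y(t+\vartheta_j)$. So its driven components at $t=0$ form a formal fixed point $X_*$ of $P$.

The ring $\mathbb R[[\varepsilon]]$ is an integral domain, so $\partial_\theta g$ has a nonzero null vector $v$ over it. Extend $v$ by zero on the drivers, and differentiate (2) in the direction $v$. This shows that $De(\theta_*+t\mathbf 1)v$ is a formal periodic solution of the variational equation, with zero driver components. It is nonzero because $De$ is injective at $\varepsilon=0$. Hence $\det(DP(X_*)-I)=0$.

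By uniqueness in the formal implicit function theorem, the $\psi$-coordinates of $X_*$ are given by the function used to define $b$. Thus $b=0$ at $(\Theta(X_*),\tau_*)$. By the Schur complement formula, $\det(DP(X_*)-I)$ is the product of a unit, a power of $\varepsilon$, and $\det\partial_\theta b$. So $(\Theta(X_*),\tau_*)$ solves (7) formally, with the correct constant term.

By formal uniqueness again, $\tau_*$ is the Taylor series of $\tau$. The same holds for $\tilde\tau$. Both thresholds are analytic, so they are equal. ∎

## Appendix C. Proof of Lemma 5

Let $\mu$ be one of the critical drives in the definition of $\mathcal E$. Then $\tau=0$ at $\varepsilon=0$. So $\partial_\varepsilon(x,\lambda)|_{\varepsilon=0}$ solves the linearization of $F^\sharp$ about $(Y,Z)$, with forcing
$$y_\mu B^\sharp-\delta(\operatorname{tot}\mu)(sB)^\sharp .$$
The corresponding variation of $h_B$ is $\partial_\varepsilon\zeta|_{\varepsilon=0}$, which has no harmonics in $\mathcal E$.

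These critical drives span all drives with $H_\mu(0)=H_\mu'(0)=0$. Indeed, a single driver at any phase becomes critical after adding a combination of $\nu_0,\nu_1,\nu_2$, and $\nu_2$ is itself critical. By linearity, for every balanced $\mu$ the linearized system with forcing $y_\mu B^\sharp$ has a periodic solution whose output has no harmonics in $\mathcal E$.

By Lemma 1, we can write $\mathcal C(t,r)=(t-r)^\ell c(t,r)$, with $c$ analytic and $c(t_1,t_1)\ne0$ for some $t_1$. Put $t_0=t_1-T$. By (4), the output on $[t_0,t_1]$ is
$$L(t)\xi_0+\int_{t_0}^t\mathcal C(t,r)y_\mu(r)\,dr,$$
where $\xi_0\in\mathbb R^{2n}$ is the initial state and the row vector $L$ does not depend on $\mu$.

Let $v$ be a real trigonometric polynomial with harmonics in $\mathcal E$ that satisfies the $2n$ linear conditions $\int_{t_0}^{t_1}vL\,dt=0$. Define
$$\mathcal Av(r)=\int_r^{t_1}\mathcal C(t,r)v(t)\,dt.$$
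Integrating the output against $v$ shows that $\mathcal Av$ is orthogonal to $y_\mu$ on $[t_0,t_1]$ for every balanced $\mu$. By (6), $\mathcal Av\in\operatorname{span}(1,z,z')$.

If $v$ vanishes to order exactly $j$ at $t_1$, then $\mathcal Av$ vanishes there to order exactly $\ell+j+1$. So $\mathcal A$ is injective on trigonometric polynomials. The real trigonometric polynomials with harmonics in $\mathcal E$ therefore form a space of dimension at most $2n+3$. This dimension is the number of elements of $\mathcal E$, which is even because $\mathcal E=-\mathcal E$. ∎
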